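# A SHORT PROOF OF THE CONVERGENCE RATE FOR SHAPE-RESTRICTED SPLINE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the $L_2$ rate $n^{-(p+1)/(2p+3)}$ for the least-squares spline density estimators of degree $p$ introduced by Meyer (2012). The density may be decreasing, decreasing and convex, or unimodal with known mode. It is assumed to live on a bounded interval and to have a Lipschitz $p$th derivative there. The knots are non-random, have bounded mesh ratio, and their number is of exact order $n^{1/(2p+3)}$. The original statement asks for only two derivatives, and an example shows that it is false in that form. The proof combines one projection inequality with an explicit shape-preserving spline. It gives a finite-sample risk bound, and it removes the assumption, made in the original proof, that an unconstrained approximation already satisfies the constraints.

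**Key words and phrases:** Cone projection, decreasing density, oracle inequality, shape-preserving approximation, unimodal density.

## 1. Introduction and Background

Shape-restricted density estimation goes back to Grenander (1956), whose estimator of a decreasing density is a step function. Groeneboom, Jongbloed, and Wellner (2001) studied a least-squares criterion for convex densities, with a piecewise linear solution. Meyer (2012) obtained smooth estimators by minimizing that criterion over cones of splines: quadratic for decreasing or unimodal densities, and cubic for decreasing convex densities. Penalized versions were developed by Chen (2020) and Jing (2024).

Theorem 1 of Meyer (2012) gives the rate $n^{-(p+1)/(2p+3)}$ for splines of degree $p$. Its proof first treats the unconstrained estimator, through an auxiliary criterion built on the population quantiles, a step density, and several comparisons of criterion values. It then passes to the constrained estimator by assuming that the unconstrained minimizer of the auxiliary criterion lies in the cone. This assumption is not among the hypotheses of the theorem and is not derived from them.

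Oracle inequalities offer a more direct route. Rigollet and Tsybakov (2007, Theorems 2.1 and 2.2) bounded the risk of least-squares density estimators over linear spaces and compact convex sets. Bellec (2018) used the strong convexity of least squares to obtain sharp inequalities in shape-restricted regression. Our Lemma 1 is a variant of these results.

Such an inequality leaves the real difficulty, which is to find a spline in the cone that approximates the density to full order. Monotone and convex spline approximation was studied by DeVore (1977) and Beatson (1981). Kopotun, Leviatan, and Prymak (2008) obtained estimates on general knots by starting from a shape-preserving piecewise polynomial and smoothing it through a series of gluing steps. Splines lying between zero and a given function were considered by Mosco and Strang (1974) in the linear case, and by Beatson (1982) in higher degree. The positive spline operator that we use is due to Schoenberg (1967).

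In this paper, ideas from that literature are reduced to a two-step construction. The relevant derivative of the density is soft-thresholded at the knots, and Schoenberg's operator is applied to what remains. The order of approximation obtained is classical. The contribution is a brief argument that handles all three shapes, non-negativity, and the area constraint together. None of the results just cited is invoked: beyond calculus and projection onto a convex set, we need only two textbook facts about B-splines.

The spline cones are described in Section 2 and the estimator in Section 3. The theorem is stated in Section 4, along with the two corrections that the original statement requires. The proof is in the Appendix.

## 2. Regression Splines and Shape Restrictions

Let $\mathcal I=[0,M_0]$, and fix non-random knots $0=t_0<t_1<\cdots<t_{k+1}=M_0$ with largest gap $h$. Write $\mathcal G_p$ for the space of piecewise polynomials of degree at most $p$ on these knots with $p-1$ continuous derivatives; $\mathcal G_0$ consists of step functions. The dimension of $\mathcal G_p$ is $m=k+p+1$. Monotonicity is always meant in the weak sense.

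### 2.1. The three shapes

A function is *unimodal* with mode $\mu$ if it increases on $[0,\mu]$ and decreases on $[\mu,M_0]$. The mode is known and is one of the knots. The *decreasing* case is $\mu=0$. For these two shapes we set $r=1$, and for the *decreasing and convex* shape we set $r=2$. In each case the shape fixes the sign of the $r$th derivative on every knot interval, and a sum of two functions with the shape again has the shape. We take $p\ge r$ throughout.

Let $\mathcal C$ be the closed convex cone of non-negative members of $\mathcal G_p$ that have the chosen shape. For $p=r+1$, these are the three cones that Meyer (2012, Section 2) describes through basis functions.

### 2.2. B-splines

Let $y_1\le\cdots\le y_{m+p+1}$ list the knots, with each end knot appearing $p+1$ times. The B-splines $N_1,\ldots,N_m$ form a basis of $\mathcal G_p$. The support of $N_j$ is $J_j=[y_j,y_{j+p+1}]$, which has length at most $(p+1)h$. The points $\xi_j=(y_{j+1}+\cdots+y_{j+p})/p\in J_j$ are strictly increasing. The following facts are in de Boor (2001, Chapters IX–XI).

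**B1.** On $\mathcal I$ we have $N_j\ge0$, $\sum_jN_j(x)=1$, and $\sum_j\xi_jN_j(x)=x$.

**B2.** Away from the knots,
$$\Big(\sum_{j=1}^m b_jN_j\Big)'=\sum_{j=2}^m\frac{b_j-b_{j-1}}{\xi_j-\xi_{j-1}}\,N_j^*,$$
where $N_2^*,\ldots,N_m^*$ are the B-splines of $\mathcal G_{p-1}$. The function $N_j^*$ is non-negative and has support $J_{j-1}\cap J_j$.

## 3. The Least-squares Estimator as a Projection

Let $x_1,\ldots,x_n$ be a random sample from a density $f$ on $\mathcal I$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mathcal I)$, and $\|\cdot\|_\infty$ for the supremum norm. The estimator $\hat f$ minimizes
$$\psi(g)=\|g\|^2-\frac2n\sum_{i=1}^ng(x_i)$$
over $\mathcal K$, where $\mathcal K$ is either $\mathcal C$ or, if the area constraint is imposed, $\{g\in\mathcal C:\int g=1\}$. Both sets are closed and convex, and both contain the uniform density.

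Take an orthonormal basis $e_1,\ldots,e_m$ of $\mathcal G_p$, and put
$$\tilde f=\sum_{j=1}^m\Big\{\frac1n\sum_{i=1}^ne_j(x_i)\Big\}e_j .$$
For $g\in\mathcal G_p$ we have $\psi(g)=\|g-\tilde f\|^2-\|\tilde f\|^2$. Thus $\hat f$ is the projection of $\tilde f$ onto $\mathcal K$, and so
$$\langle\hat f-\tilde f,\hat f-g\rangle\le0\quad\text{for all }g\in\mathcal K.\tag{3.1}$$

## 4. Rates of Convergence

We use the following assumptions.

**A1.** The density $f$ vanishes outside $\mathcal I=[0,M_0]$.

**A2′.** On $\mathcal I$, the derivative $f^{(p)}$ exists and is Lipschitz with constant $L$.

**A3.** On $\mathcal I$, the density $f$ has the shape imposed on the estimator.

**A4.** The longest knot interval is at most a fixed multiple of the shortest, for all $n$.

**Theorem 1.** *Let $p\ge r$. Under* A1, A2′, *and* A3, *with or without the area constraint,*
$$E\|\hat f-f\|^2\le C\,M_0^3\,\|f\|_\infty^2\,L^2\,h^{2p+2}+\|f\|_\infty\frac{k+p+1}{n},\tag{4.1}$$
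*where $C$ depends only on $p$. If also* A4 *holds and $k\asymp n^{1/(2p+3)}$, then*
$$\|\hat f-f\|=O_P\big(n^{-(p+1)/(2p+3)}\big).$$

This gives $n^{-3/7}$ for the quadratic decreasing and unimodal estimators, and $n^{-4/9}$ for the cubic decreasing convex estimator. The density may be flat, linear, or zero on parts of $\mathcal I$.

The idea of the proof is as follows. Schoenberg's operator preserves shape, but when applied to $f$ its error is only known to be $O(h^r\|f^{(r)}\|_\infty)$. We therefore first subtract from $f$ a spline with the correct shape, chosen so that the remainder also has the correct shape and has $r$th derivative of size $O(h^{p+1-r})$. Applied to this remainder, the operator has error $O(h^{p+1})$.

### 4.1. Comparison with the original statement

The statement in Meyer (2012) has to be corrected in two places. First, it takes the number of knots to be $O(n^{1/(2p+3)})$. This must be read as an exact order, as it is in the original proof, since a fixed set of knots does not give consistency.

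Second, in place of A2′ it assumes only that $f$ is twice continuously differentiable on $(0,M_0)$ with bounded first derivative. The original proof then uses the bound $\inf_{g\in\mathcal G_p}\|g-f\|_\infty=O(k^{-(p+1)})$. This is the standard estimate under A2′, but it does not follow from two derivatives, and under the printed hypotheses the theorem is false.

To see this, take $M_0=1$ and
$$f(x)=\tfrac{13}{4}(1-x)^{9/4}.$$
This density is decreasing, convex, and twice continuously differentiable on $[0,1]$. On the last knot interval, of length $h_*$, the estimator is a polynomial of degree at most $p$. The substitution $1-x=h_*z$ shows that, for every sample,
$$\|\hat f-f\|\ge\tfrac{13}{4}\,\kappa_p\,h_*^{11/4},$$
where $\kappa_p>0$ is the $L_2[0,1]$ distance from $z^{9/4}$ to the polynomials of degree at most $p$. Under A4 we have $h_*\asymp1/(k+1)$. If $k=O(n^{1/(2p+3)})$, the error is therefore at least a constant times $n^{-(11/4)/(2p+3)}$. Since $11/4<p+1$, the stated rate fails for every $p\ge2$.

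The stochastic part of our proof needs no smoothness. Indeed, $\|\hat f-f\|\ge\inf_{g\in\mathcal K}\|g-f\|$ always holds, so Lemma 1 has the following consequence for any bounded $f$ when $k\asymp n^{1/(2p+3)}$. The stated rate holds if and only if $\inf_{g\in\mathcal K}\|g-f\|=O(k^{-(p+1)})$. Assumption A2′ is used only to verify this condition.

## 5. Discussion

For the three estimators of Meyer (2012), the complete proof is contained in Sections A.1 and A.2. Section A.3 is needed only for degrees $p\ne r+1$. The mesh ratio enters only through $h=O(1/k)$, and (4.1) holds for every sample size. As in the original proof, the knots are treated as non-random. The extensions to an estimated mode and to unbounded support, discussed in Meyer (2012) after the theorem, are not considered here.

## Appendix: Convergence Rate Proofs

### A.1. Estimation error

**Lemma 1.** *If $f$ is bounded, then for every fixed $g\in\mathcal K$,*
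$$E\|\hat f-f\|^2\le\|g-f\|^2+\|f\|_\infty\,m/n .$$

**Proof.** The function $\bar f=E\tilde f=\sum_j\langle f,e_j\rangle e_j$ is the orthogonal projection of $f$ onto $\mathcal G_p$. Let $\Delta=\hat f-g\in\mathcal G_p$. By (3.1), and because $\langle f,\Delta\rangle=\langle\bar f,\Delta\rangle$,
$$\|\hat f-f\|^2-\|g-f\|^2=2\langle\hat f-f,\Delta\rangle-\|\Delta\|^2\le2\langle\tilde f-\bar f,\Delta\rangle-\|\Delta\|^2\le\|\tilde f-\bar f\|^2 .$$
The last term has expectation $n^{-1}\sum_j\operatorname{var}\{e_j(x_1)\}\le n^{-1}\sum_j\int e_j^2f\le\|f\|_\infty m/n$. ∎

### A.2. Approximation error

The first step is to place a spline between zero and a given function. The three estimators of Meyer (2012) require only the case $d=1$.

**Lemma 2.** *Let $d\ge0$. Suppose that $u^{(d)}$ is Lipschitz on $\mathcal I$ with constant $L$, and that $u$ does not change sign within any knot interval. Then there is an $s\in\mathcal G_d$ such that $s(x)$ lies between $0$ and $u(x)$ for all $x$, and $|u-s|\le C_dLh^{d+1}$. The constant $C_d$ depends only on $d$, and $C_1=1$.*

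**Proof for $d=1$.** Put $\eta=Lh^2/2$, and let $s$ be the linear spline with
$$s(t_j)=\operatorname{sign}\{u(t_j)\}\,\big(|u(t_j)|-\eta\big)_+ .$$
Fix a knot interval $[t_j,t_{j+1}]$. By symmetry we may suppose that $u\ge0$ on it, so that $s\ge0$ there as well. Let $u_0$ and $u_1$ be the values of $u$ at its ends, and let $x=(1-\lambda)t_j+\lambda t_{j+1}$ with $0\le\lambda\le1$. The error of linear interpolation of $u$ at $x$ is at most $L(x-t_j)(t_{j+1}-x)/2$. Hence
$$u(x)-s(x)=(1-\lambda)\min(u_0,\eta)+\lambda\min(u_1,\eta)+\theta,\qquad|\theta|\le\eta\lambda(1-\lambda).$$
The right side is at most $5\eta/4\le Lh^2$. If $\max(u_0,u_1)\ge\eta$, one of its first two terms is at least $\eta\lambda(1-\lambda)$, so $s(x)\le u(x)$. Otherwise $s(x)=0\le u(x)$. ∎

The second step is a low-order approximation from above.

**Lemma 3.** *Suppose that $W$ has the shape, and that $W^{(r-1)}$ is Lipschitz with constant $\varepsilon$. Then there is a $v\in\mathcal G_p$ with the shape such that $0\le v-W\le\varepsilon\{(p+1)h\}^r$.*

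**Proof.** For $r=1$, let $\tau_j$ be the point of $J_j$ nearest to $\mu$, and put $v=\sum_jW(\tau_j)N_j$. If $x\in J_j$, then $\tau_j$ lies between $x$ and $\mu$, so $0\le W(\tau_j)-W(x)\le\varepsilon(p+1)h$. By B1, averaging with the weights $N_j(x)$ gives the bounds. If $x>\mu$ belongs to $J_{j-1}\cap J_j$, then $\mu\le\tau_{j-1}\le\tau_j$, so $W(\tau_j)\le W(\tau_{j-1})$. Thus B2 gives $v'\le0$ to the right of $\mu$. Symmetrically, $v'\ge0$ to the left.

For $r=2$, put $v=\sum_jW(\xi_j)N_j$. By B1,
$$v(x)-W(x)=\sum_j\big\{W(\xi_j)-W(x)-W'(x)(\xi_j-x)\big\}N_j(x).$$
Each expression in braces lies in $[0,\varepsilon(\xi_j-x)^2/2]$, and $|\xi_j-x|\le(p+1)h$ whenever $N_j(x)\neq0$. This gives the bounds. By B2, the coefficients of $v'$ are the slopes of successive chords of $W$, which are non-positive and increasing. So $v'\le0$, and a second use of B2 shows that $v'$ is increasing. ∎

**Proof of Theorem 1.** Apply Lemma 2 to $u=f^{(r)}$ with $d=p-r$. Let $S\in\mathcal G_p$ be defined by $S^{(r)}=s$ and $S^{(i)}(M_0)=0$ for $0\le i<r$, and put $W=f-S$.

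Both $S^{(r)}=s$ and $W^{(r)}=u-s$ lie between $0$ and $f^{(r)}$. When $r=2$, we also have $S'(M_0)=0$ and $W'(M_0)=f'(M_0)\le0$. Therefore $S$ and $W$ both have the shape.

Apply Lemma 3 to $W$ with $\varepsilon=C_dLh^{d+1}$. The spline $g=S+v$ has the shape, and $g-f=v-W$, so
$$f\le g\le f+\delta,\qquad\delta=(p+1)^rC_dLh^{p+1}.$$
In particular $g\ge0$, so $g\in\mathcal C$.

The area $a=\int g$ lies in $[1,1+M_0\delta]$, and hence $-M_0\delta f\le g/a-f\le\delta$. Since $M_0\|f\|_\infty\ge1$, both $g$ and $g/a$ are uniformly within $M_0\|f\|_\infty\delta$ of $f$. Lemma 1, applied to $g$, or to $g/a$ under the area constraint, now gives (4.1).

Under A4 we have $h=O(1/k)$. With $k\asymp n^{1/(2p+3)}$, both terms of (4.1) are $O(n^{-(2p+2)/(2p+3)})$, and Markov's inequality completes the proof. ∎

### A.3. Lemma 2 for other degrees

For $d=0$, let $s$ on each knot interval be the value nearest to zero that $u$ takes there. For $d\ge2$, we choose local polynomials by an extremal argument and then blend them. These devices go back to Mosco and Strang (1974) and Beatson (1982), and we give full proofs.

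*Local polynomials.* Let $J\subset\mathcal I$ be a closed interval of length $|J|>0$. The polynomials of degree at most $d$ that lie between $0$ and $u$ on $J$ form a non-empty compact set. Choose $P$ in this set to minimize $\int_J|u-P|$, and put $w=u-P$. We claim that
$$|u-P|\le L|J|^{d+1}\quad\text{on }J.\tag{A.1}$$

Count the zeros of $w$ in $J$ with multiplicity, a point where $w,\ldots,w^{(d)}$ all vanish counting $d+1$ times. Suppose the total is at most $d$, and let $Q$ be the monic polynomial with exactly these zeros. By Taylor's theorem, $w/Q$ extends to a continuous function with no zero on $J$. Then $\gamma Q$ lies between $0$ and $w$ for a small $\gamma\ne0$ of suitable sign. The polynomial $P+\gamma Q$ lies between $P$ and $u$ and has a smaller error, which is a contradiction.

So $w$ has at least $d+1$ zeros, and by Rolle's theorem each of $w,w',\ldots,w^{(d)}$ vanishes somewhere in $J$. Since $w^{(d)}$ is Lipschitz with constant $L$, repeated integration gives (A.1).

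*Blending.* Now let $N_1,\ldots,N_{k+d+1}$ be the B-splines of $\mathcal G_d$. For a polynomial $Q$ of degree at most $d$, write $Q=\sum_jb_j(Q)N_j$. By B2, differentiation lowers the number of sign changes in the coefficient sequence by at most one. Because $Q^{(d)}$ is constant, the sequence $b_j(Q)$ has at most $d$ sign changes. Thus any $\ell=2d(d+1)$ consecutive coefficients contain a run of $2d$ that are all non-negative or all non-positive.

If $k+d+1<\ell$, take $s$ to be the local polynomial for $J=\mathcal I$, whose length is then at most $\ell h$. Otherwise, divide the indices into consecutive blocks $\Lambda_1,\ldots,\Lambda_R$, each of size between $\ell$ and $2\ell$, and let $\Lambda_0$ and $\Lambda_{R+1}$ be empty. For $0\le i\le R$, let $I_i$ be the union of the supports of the $N_j$ with $j\in\Lambda_i\cup\Lambda_{i+1}$, and let $P_i$ be the local polynomial for $I_i$. Note that $|I_i|\le(4\ell+d)h$.

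For $1\le i\le R$, choose a run $j_i-d+1,\ldots,j_i+d$ in $\Lambda_i$ on which $b_j(P_i-P_{i-1})$ does not change sign. With $j_0=0$ and $j_{R+1}=k+d+1$, define
$$s=\sum_{i=0}^R\ \sum_{j_i<j\le j_{i+1}}b_j(P_i)N_j .$$

On a given knot interval, only $d+1$ consecutive B-splines are non-zero. If their indices all lie in one range $(j_i,j_{i+1}]$, then the interval is contained in $I_i$, and $s=P_i$ on it. If not, the indices include $j_i$ and $j_i+1$ for some $1\le i\le R$, and so they all lie in the $i$th run. The interval is then contained in $I_{i-1}\cap I_i$, and on it
$$s-P_{i-1}=\sum_{j>j_i}b_j(P_i-P_{i-1})N_j\quad\text{and}\quad P_i-s=\sum_{j\le j_i}b_j(P_i-P_{i-1})N_j$$
have the same weak sign. Hence $s$ lies between $P_{i-1}$ and $P_i$.

In either case $s$ lies between $0$ and $u$, and (A.1) gives $|u-s|\le(4\ell+d)^{d+1}Lh^{d+1}$. ∎
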